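# Trade-offs Between Performance and Preemptions in Interruptible Scheduling and Expanding Ray Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two problems with a common structure: interleaving $n$ interruptible algorithms, and searching $n$ rays when explored ground can be crossed for free. In both, good performance requires frequent switching. We show that with $(1+o(1))\log_c t$ switches by time $t$, the best deterministic asymptotic ratio is exactly $1+c+\dots+c^{n-1}$. This refutes a lower bound stated by Angelopoulos (2015). We also find the exact trade-off for the expected ratio of randomized strategies, for its higher moments, and for any number $k<n$ of processors or searchers. For one processor and a separate guarantee for each problem, we determine the optimal switching rate within a factor of 2. In the deterministic case this bound is an explicit relative-entropy formula, and the factor tends to 1 when each problem accounts for a vanishing part of the total demand. With separate guarantees, cyclic strategies can need up to $n/2$ times the optimal rate.

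## 1 Introduction

This paper concerns the cost of switching in two related allocation problems. In the first, a searcher looks for a target hidden on one of $n$ concurrent rays, and its *competitive ratio* compares the search cost with the distance of the target. In the second, a solver works on $n$ problems and may be asked about any of them at any moment. Its *acceleration ratio* compares the elapsed time with the useful work done on the queried problem.

Ray searching was solved for deterministic strategies in [Gal, 1974] and for randomized ones in [Kao et al., 1996; Kao et al., 1998]. Turns are charged a fixed cost in [Demaine et al., 2006], and their number is minimized among optimally competitive strategies on the line in [Angelopoulos et al., 2019]. In these works the searcher pays for retracing its steps. In *expanding search* [Alpern and Lidbetter, 2013] it pays only for new ground. Competitive ratios in that model, with no limit on switching, are studied in [Angelopoulos and Lidbetter, 2020].

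On the scheduling side, most work concerns contract algorithms, whose executions cannot be resumed. Their connection to ray searching is due to [Bernstein et al., 2003]. Exponential schedules of contracts are optimal in the worst case [López-Ortiz et al., 2006] and for several average-case measures [Guo et al., 2026]. For total completion time, a different objective, trade-offs involving preemptions go back to [Motwani et al., 1994].

The closest work is Section 6.1 of [Angelopoulos, 2015]. It introduces the *preemptive model*, in which executions can be resumed and search is expanding. A ratio of $n$ can then be approached by switching ever more often, and the question is how many switches a given ratio requires. That paper analyzes a *geometric* strategy, which gives each problem $b^j$ time units in phase $j$. It has asymptotic ratio at most $nb$ and makes about $n\log_b t$ preemptions by time $t$. Theorems 13 and 14 there (arXiv numbering) assert that asymptotic ratio $nb(1-\epsilon)$ requires $(1-o(1))\,n\log_b t$ preemptions or turns. We know of no later improvement for this model.

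**Contribution of this paper.** We show that this assertion is false and determine the true trade-off. All our results concern the preemptive model, and each holds for both scheduling and searching.

*Deterministic strategies:* With $n\log_b t$ preemptions, the optimal asymptotic ratio is $1+b^{1/n}+\dots+b^{(n-1)/n}$. For $n=2$ this is $1+\sqrt b$, in place of $2b$.

*Randomized strategies and several processors:* For a given preemption rate and any $k<n$ processors, one strategy minimizes the worst-case ratio, the expected ratio and all higher moments at once (Theorem 3). For $k=1$ and $\epsilon\to0$, ratio $n(1+\epsilon)$ takes about $\frac{n-1}{2\epsilon}\ln t$ preemptions deterministically. As an expected ratio, it takes about $\frac{n-1}{\sqrt{12\epsilon}}\ln t$.

*Heterogeneous guarantees:* Suppose that there is one processor and that problem $i$ requires its own ratio $\beta_i$. We give a lower bound on the preemption rate and strategies within a factor of 2 of it (Theorem 6). For deterministic strategies the bound is explicit, and the factor is also at most $1+5\delta^{1/3}$, where $\delta=\max_i\beta_i^{-1}/\sum_i\beta_i^{-1}$ (Theorem 7).

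*Cyclic and non-cyclic strategies:* In the same setting, round-robin order increases the optimal rate by a factor of at most $n/2$. For deterministic strategies this factor is best possible (Theorem 8).

We borrow several tools. Random shifts are used as in [Kao et al., 1996]. Averaging on a logarithmic scale appears in [Kao et al., 1998], and [Guo et al., 2026] also measure processor time on that scale. We compare distributions by the crossing argument of [Karlin and Novikoff, 1963]. Rounding periods to several power-of-two families comes from perfectly periodic scheduling [Bar-Noy et al., 2002; Brakerski et al., 2006]. Our main new observation is that the number of preemptions controls the *density* of the distribution of a problem's share of the elapsed time. This yields both the lower and the upper bounds.

## 2 Preliminaries

*Scheduling.* There are $n\ge2$ problems, numbered $0,\dots,n-1$, and $k<n$ unit-speed processors. At each time a strategy runs at most $k$ problems, each on one processor. Let $\ell_i(t)$ be the total time given to problem $i$ by time $t$.

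A *job* is a maximal interval during which a problem runs. Let $N_i(t)<\infty$ count the jobs of problem $i$ that start by time $t$, and let $N=\sum_iN_i$. Up to an additive $k$, this is the number of preemptions. The *rate* of a possibly randomized strategy is
$$\rho=\liminf_{t\to\infty}\ \mathbb E[N(t)]/\ln t .$$
For all strategies that we construct, $N(t)=\rho\ln t+O(1)$ holds surely.

*Searching.* The same strategy describes $k$ searchers on $n$ rays, with $\ell_i(t)$ the explored length of ray $i$. A target at distance $d$ on ray $i$ is found at time $\tau_i(d)=\min\{t:\ell_i(t)\ge d\}$. Preemptions correspond to turns.

*Performance.* For $q\in[1,\infty]$, the *$q$-ratio* of problem $i$ is
$$\limsup_{t\to\infty}\|t/\ell_i(t)\|_q\ \ \text{(scheduling)},\qquad \limsup_{d\to\infty}\|\tau_i(d)/d\|_q\ \ \text{(searching)},$$
where the norm is taken over the strategy's random choices. Every statement below holds under either definition.

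The case $q=1$ is the expected ratio. Our strategies for $q=\infty$ need no randomness, so $q=\infty$ is the deterministic problem. The measure $t/\mathbb E[\ell_i(t)]$, used for contracts in [Angelopoulos, 2015], is degenerate here: running one random problem forever achieves $n$ without preemptions.

*Shares.* We use logarithmic time $s=\ln t$. The *share* of problem $i$ is $y_i(s)=e^{-s}\ell_i(e^s)$. It satisfies
$$y'=1-y\ \text{ while the problem runs},\qquad y'=-y\ \text{ otherwise}.\tag{1}$$
During a job, the logarithmic depth $u=\ln\ell_i=s+\ln y$ therefore satisfies
$$du=\frac{ds}{y}=\frac{dy}{y(1-y)},\tag{2}$$
where the last form applies for $0<y<1$.

*A reference distribution.* For $a\in(0,1)$ and $L>0$, put
$$y_-=\frac{e^{aL}-1}{e^L-1},\qquad y_+=\frac{1-e^{-aL}}{1-e^{-L}},\qquad g(y)=\frac{\mathbf 1[y_-\le y\le y_+]}{L\,y(1-y)} .$$
Write $\operatorname{logit}y=\ln\frac y{1-y}$. Direct substitution gives $\operatorname{logit}y_+-\operatorname{logit}y_-=L$ and $1-y_+=e^{-aL}(1-y_-)$. Hence $g$ is the density of a random variable $Y$ with mean $a$, and $\operatorname{logit}Y$ is uniform on an interval of length $L$. It describes the share of a problem that gets one job of logarithmic length $aL$ in every period $L$.

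Define $R_q(a,L)=\|1/Y\|_q$. In particular,
$$R_\infty(a,L)=\frac{e^L-1}{e^{aL}-1},\qquad R_1(a,L)=1+\frac{(1-e^{-L})(e^L-e^{aL})}{L\,(e^{aL}-1)}.\tag{3}$$
Since $y_-$ increases with $a$, the function $R_q$ decreases with $a$. Since $R_1\le R_q\le R_\infty$, it tends to $1/a$ as $L\to0$ and to infinity as $L\to\infty$. Finally, $R_q\to R_\infty$ as $q\to\infty$.

## 3 Trade-offs under a common performance guarantee

We start with a lower bound that assumes nothing about the order or the lengths of the jobs. It rests on the fact that a job carries the share across any given level at most once.

**Lemma 1.** *Suppose that a strategy has finite rate $\rho$ and that each problem $i$ has $q$-ratio at most $\beta_i<\infty$. Then there are numbers $a_i\ge1/\beta_i$ and $f_i\ge0$, with $\sum_ia_i\le k$ and $\sum_if_i=\rho$, such that*
$$\beta_i^{\,r}\ \ge\ R_r(a,L)^r+B\,(a-a_i)+C\,(1-Lf_i)\tag{4}$$
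*for all $i$, all $a\in(0,1)$, all $L>0$ and all finite $r\in[1,q]$. Here $B,C>0$ depend only on $a,L,r$. The $f_i$ are the limits of $\mathbb E[N_i(t)]/\ln t$ along one common sequence of times.*

*Proof.* Let $z_i(x)=y_i(x)$ for scheduling. For searching, let $z_i(x)=e^x/\tau_i(e^x)$, which is the share at the moment when depth $e^x$ is reached. Fix $x_0\ge0$ such that $\|1/z_i(x)\|_q\le\beta_i+1$ for all $i$ and all $x\ge x_0$. For large $S$, let $W=[x_0,S-\sqrt S]$.

Choose a sequence $S\to\infty$ along which $\mathbb E[N(e^S)]/S\to\rho$. After passing to a subsequence, the limits
$$f_i=\lim\frac{\mathbb E[N_i(e^S)]}S,\qquad a_i=\lim\frac1S\,\mathbb E\int_Wz_i(x)\,dx$$
exist, and $\sum_i f_i=\rho$. As $|W|/S\to1$, the hypothesis gives
$$\limsup\frac1S\,\mathbb E\int_Wz_i(x)^{-r}\,dx\le\beta_i^{\,r}.\tag{5}$$
Taking $r=1$ and applying Jensen's inequality, we get $a_i\ge1/\beta_i$.

Next we show that $\sum_ia_i\le k$. For scheduling, $\sum_iz_i\le k$ pointwise. For searching, put $d=e^{S-\sqrt S}$. By (2), $\int_Wz_i\,dx$ is the logarithmic time spent on ray $i$ between the times $\tau_i(e^{x_0})\ge1$ and $\tau_i(d)$. At most $k$ rays are active at once, so
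$$\mathbb E\sum_i\int_Wz_i\,dx\le k\,\mathbb E\ln\max_i\tau_i(d)\le k\ln\sum_i\mathbb E[\tau_i(d)]\le kS+O(1).$$

Now fix $a,L,r$. Let $A-By$ be the line that meets $y^{-r}$ at $y_-$ and $y_+$, so that $B>0$. Set $h(y)=A-By-y^{-r}$. By strict convexity of $y^{-r}$, the function $h$ is positive exactly on $(y_-,y_+)$. Define
$$C=\int h\,g\,dy=A-Ba-R_r(a,L)^r>0 .$$
We claim that, for all large $S$, almost surely
$$\int_Wh(z_i(x))\,dx\ \le\ (N_i(e^S)+1)\int_{y_-}^{y_+}\frac{h(y)\,dy}{y(1-y)}=(N_i(e^S)+1)\,LC.\tag{6}$$

For scheduling, $W$ splits into at most $N_i(e^S)$ intervals on which problem $i$ runs and at most $N_i(e^S)+1$ on which it waits. By (1), an interval of the first kind contributes at most $\int_{y_-}^{y_+}h(y)\,dy/(1-y)$. One of the second kind contributes at most $\int_{y_-}^{y_+}h(y)\,dy/y$. These two integrals sum to $LC$.

For searching, (2) shows that each job contributes at most $LC$. The integrand is positive only when $z_i(x)>y_-$. In that case $\tau_i(e^x)<e^{S-\sqrt S}/y_-\le e^S$ for large $S$. So at most $N_i(e^S)$ jobs contribute positively, which proves (6).

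Take expectations in (6), divide by $S$ and use (5). This gives $A-Ba_i-\beta_i^{\,r}\le f_iLC$. Substituting $A=C+Ba+R_r(a,L)^r$ yields (4). ∎

We turn to strategies. A *periodic strategy* is given by sets $E_i\subset\mathbb R$ with a common period $P$. Each is a finite union of intervals modulo $P$, and no point lies in more than $k$ of them. The strategy draws $\xi$ uniformly from $[0,P)$ and runs problem $i$ whenever $\ln t\in E_i+\xi$. Its rate is the number of maximal intervals of the sets $E_i$ per unit length.

As described, infinitely many jobs accumulate at time 0. We replace the part in $[0,1]$ by finitely many jobs with the same totals $\ell_i(1)$. For $k=1$ we run these one after another, and for $k>1$ we use the wrap-around rule of [McNaughton, 1959]. This changes neither $\ell_i(t)$ for $t\ge1$ nor $\tau_i(d)$ for $d\ge1$.

The next lemma shows that a problem is not harmed by a shorter period, or by fragmentation of its time within a period.

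**Lemma 2.** *Suppose that $E_i$ occupies a fraction $a\in(0,1)$ of the line and has a period $L'\le L$ that divides $P$. Then for all $t,d\ge1$ and all $q\in[1,\infty]$,*
$$\|t/\ell_i(t)\|_q=\|\tau_i(d)/d\|_q\le R_q(a,L).$$
*The bound $R_\infty(a,L)$ holds for every fixed shift $\xi$.*

*Proof.* For $\xi=0$, the share is
$$y(s)=\int_{-\infty}^se^{x-s}\,\mathbf 1_{E_i}(x)\,dx.\tag{7}$$
It is continuous and $L'$-periodic, and its range is a closed interval $I\subset(0,1)$. Integrating (1) over a period shows that its mean is $a$. Apart from finitely many exceptions, each level $v\in I$ is crossed upwards some number $\nu(v)\ge1$ of times per period, and downwards equally often.

At a fixed time $t$, the random shift makes $s$ uniform modulo $L'$. By (1), the share then has density
$$\tilde g(v)=\frac{\nu(v)}{L'}\Big(\frac1{1-v}+\frac1v\Big)=\frac{\nu(v)}{L'v(1-v)}\qquad(v\in I).$$
The logarithmic depth $u$ grows by $L'$ in each period. For a fixed target, the shift makes $u$ uniform modulo $L'$. By (2), the share at the moment of discovery has the same density $\tilde g$.

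On $I$ we have $\tilde g\ge g$, and outside $I$ we have $\tilde g=0\le g$. For finite $q$, let $\lambda$ be the line that meets $v^{-q}$ at the endpoints of $I$. Then $v^{-q}-\lambda(v)$ is nonpositive on $I$ and nonnegative elsewhere. Therefore
$$\int(v^{-q}-\lambda(v))\,(\tilde g(v)-g(v))\,dv\le0 .$$
Both densities have mean $a$, so the term containing $\lambda$ vanishes. This proves the bound for finite $q$. Letting $q\to\infty$ gives $\min I\ge y_-$, which is the bound for $q=\infty$ and does not depend on the shift. ∎

The *exponential strategy with base $c>1$* runs problem $j\bmod n$ on processor $j\bmod k$ during $[c^j,c^{j+k})$, for each integer $j$, before the random shift. This is the familiar timetable of contract scheduling, now with resumable executions.

**Theorem 3.** *Let $1\le k<n$, $c>1$ and $q\in[1,\infty]$. Among all strategies of rate at most $1/\ln c$, the smallest $q$-ratio that can be guaranteed to all problems is $R_q(k/n,\,n\ln c)$. The exponential strategy with base $c$ attains it for all $q$ at once. In particular, the optimal deterministic ratio and the optimal expected ratio are, respectively,*
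$$\frac{c^n-1}{c^k-1}\qquad\text{and}\qquad1+\frac{(1-c^{-n})(c^n-c^k)}{n\,(c^k-1)\ln c}.$$

*Proof.* Let $a=k/n$ and $L=n\ln c$. The exponential strategy has rate $1/\ln c$, and each of its sets $E_i$ has period $L$ and occupies a fraction $a$ of the line. Lemma 2 gives the upper bound.

Conversely, suppose that a strategy of rate $\rho\le1/\ln c$ guarantees $q$-ratio $\beta$ to all problems. Summing (4) over $i$ gives
$$n\beta^r\ge nR_r(a,L)^r+B\Big(k-\sum_ia_i\Big)+C\,(n-L\rho)\ge nR_r(a,L)^r .$$
Take $r=q$ if $q$ is finite, and let $r\to\infty$ otherwise. The two formulas follow from (3). ∎

By Lemma 2, the optimal ratio is attained for all $t,d\ge1$, and not only in the limit.

### 3.1 Evaluation of the optimal strategy

Let $k=1$, fix any $b>1$, and take $c=b^{1/(n-1)}$. The exponential strategy has deterministic ratio $1+c+\dots+c^{n-1}<nb$, and it makes only $(n-1)\log_bt+O(1)$ preemptions. So the asymptotic lower bounds in Theorems 13 and 14 of [Angelopoulos, 2015] fail for every $n\ge2$ and $b>1$. For example, two problems can be given ratio 3 with about $\log_2t$ preemptions, whereas those theorems require about $2\log_2t$ for any ratio below 4. The proof given there bounds the work on a neglected problem by the total elapsed time, but then uses that bound divided by $n$.

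For fixed $n,k$ and large rate $\rho$, expanding (3) shows that the optimal deterministic and expected ratios are
$$\frac nk\Big(1+\frac{n-k}{2\rho}+O(\rho^{-2})\Big)\qquad\text{and}\qquad\frac nk\Big(1+\frac{(n-k)^2}{12\rho^2}+O(\rho^{-4})\Big).$$
The least rates that achieve ratio $\frac nk(1+\epsilon)$ are thus asymptotic to $\frac{n-k}{2\epsilon}$ and $\frac{n-k}{\sqrt{12\epsilon}}$ as $\epsilon\to0$. Randomization gives a quadratic improvement in the dependence on $\epsilon$, and no more.

## 4 Trade-offs under heterogeneous guarantees

From now on $k=1$. We may assume that the processor is never idle, since extending an adjacent job over an idle period increases neither the rate nor any ratio.

Fix $q\in[1,\infty]$ and finite requirements $\beta_0,\dots,\beta_{n-1}$ with $\sum_i1/\beta_i<1$. Let $\rho^*$ be the infimum of the rates of strategies in which each problem $i$ has $q$-ratio at most $\beta_i$. We compare $\rho^*$ with a relaxation in which every problem has its own period and collisions between jobs are ignored:
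$$\Lambda=\inf\Big\{\sum_i\frac1{L_i}\ :\ a_i,L_i>0,\ \ \sum_ia_i=1,\ \ R_q(a_i,L_i)\le\beta_i\text{ for all }i\Big\}.\tag{8}$$
This program is feasible because $R_q(a,L)\to1/a$ as $L\to0$.

**Lemma 4.** *Suppose that a strategy of finite rate meets the requirements, and let $f_i$ be as in Lemma 1. Then every $f_i$ is positive. Moreover, there are positive numbers $a_i$ with sum 1 such that $R_q(a_i,L)\le\beta_i$ whenever $L\le1/f_i$.*

*Proof.* The numbers $a_i$ of Lemma 1 are positive and sum to at most 1, so each lies in $(0,1)$. Apply (4) with $a=a_i$, taking $r=q$ or letting $r\to\infty$. This gives $R_q(a_i,L)\le\beta_i$ whenever $Lf_i\le1$. Since $R_q(a_i,L)$ is unbounded in $L$, we must have $f_i>0$. Increasing the $a_i$ until they sum to 1 preserves the inequalities. ∎

To turn a solution of (8) into a strategy, we must remove the collisions. Lemma 2 allows us to shorten periods and split jobs for this purpose.

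**Lemma 5.** *Let $(a_i,L_i)$ be feasible for (8), and put $F=\sum_i1/L_i$ and $f=\max_i1/L_i$. For every integer $K\ge1$, some periodic strategy meets the requirements with rate at most*
$$\Big(1+\frac1K\Big)F+\Big(K^2-\frac1K\Big)f .$$

*Proof.* Let $H=1/(Kf)$. Round each $L_i$ down to the nearest number of the form
$$L_i'=(K+j)\,2^pH,\qquad j\in\{0,\dots,K-1\},\quad p\in\{0,1,2,\dots\},$$
and call $j$ the *class* of problem $i$. The smallest period, $KH$, is unchanged. Every other period shrinks by a factor of at most $1+1/K$. The rounded periods are multiples of $H$, so they have a common multiple $P$.

We partition the logarithmic time axis and count the cut points. First, cut every interval $[mH,(m+1)H)$, $m\in\mathbb Z$, in the same way into one piece per nonempty class. The piece of class $j$ has length $H\sum_{i\text{ in class }j}a_i$. Including the multiples of $H$, this uses at most $K/H=K^2f$ cuts per unit length.

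Next, treat the problems of each class in nondecreasing order of $L_i'$. When problem $i$ is reached, the unassigned time of its class occupies a fraction at least $a_i$ of the line. It also has period $L_i'$, because $H$ and all earlier periods of the class divide $L_i'$. In each interval $[mL_i',(m+1)L_i')$, assign to problem $i$ the leftmost portion of this unassigned time that has measure $a_iL_i'$. The point $mL_i'$ is already a cut, so this adds at most one cut per period $L_i'$.

The resulting set $E_i$ has period $L_i'\le L_i$ and occupies a fraction $a_i$ of the line. By Lemma 2, the requirements are met. Every job starts at a cut, so the rate is at most
$$K^2f+\sum_i\frac1{L_i'}\le K^2f+f+\Big(1+\frac1K\Big)(F-f),$$
which is the stated bound. ∎

**Theorem 6.** *For one processor and every $q\in[1,\infty]$, we have $\Lambda\le\rho^*\le2\Lambda$.*

*Proof.* By Lemma 4, a strategy of finite rate $\rho$ yields a feasible solution with $L_i=1/f_i$, whose value is $\rho$. For the upper bound, take $K=1$ in Lemma 5. ∎

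### 4.1 An explicit bound for deterministic strategies

Let $q=\infty$ and $w_i=1/\beta_i$. Denote the binary relative entropy by
$$D(v\|w)=v\ln\frac vw+(1-v)\ln\frac{1-v}{1-w}.$$
For $\theta>0$, let $v(w,\theta)$ be the largest $v\in[0,1]$ with $D(v\|w)\le\theta$.

**Theorem 7.** *For one processor and $q=\infty$,*
$$\Lambda=\max_{\theta>0}\ \frac{\sum_iv(w_i,\theta)-1}{\theta}.$$
*Furthermore, $\Lambda\le\rho^*\le(1+5\delta^{1/3})\,\Lambda$, where $\delta=\max_iw_i/\sum_iw_i$.*

*Proof.* Let $\psi_i(L)=\ln(1-w_i+w_ie^L)$. By (3), the constraint on problem $i$ in (8) is $a_iL_i\ge\psi_i(L_i)$. Differentiation in $v$ shows that
$$\psi_i(L)=\max_{0\le v\le1}\{vL-D(v\|w_i)\},$$
with the maximum attained at $\operatorname{logit}v=\operatorname{logit}w_i+L$. Writing $v_i=v(w_i,\theta)$, every feasible solution therefore has $a_i\ge v_i-\theta/L_i$. Summing over $i$ gives $\Lambda\ge(\sum_iv_i-1)/\theta$.

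For the reverse inequality, let $0<\theta<\theta_0=\min_i\ln(1/w_i)$. Then $w_i<v_i<1$ and $D(v_i\|w_i)=\theta$. Set
$$L_i=\operatorname{logit}v_i-\operatorname{logit}w_i,\qquad a_i=\psi_i(L_i)/L_i=v_i-\theta/L_i .$$
Let $\sigma(x)=1/(1+e^{-x})$. Since $\psi_i'(x)=\sigma(\operatorname{logit}w_i+x)$, the number $a_i$ is the mean of $\sigma$ on $[\operatorname{logit}w_i,\operatorname{logit}v_i]$. In particular, $a_i\ge w_i$.

As $\theta\to0$, we have $\sum_ia_i\to\sum_iw_i<1$. As $\theta\to\theta_0$, a problem with largest $w_i$ has $a_i\to1$, so the sum eventually exceeds 1. By continuity, we can fix $\theta$ with $\sum_ia_i=1$. This gives a feasible solution of value $F=(\sum_iv_i-1)/\theta$, which proves the formula.

It remains to bound $f=\max_i1/L_i$ for this solution. Put $\Delta_i=v_i-w_i$. Then $\theta/L_i=v_i-a_i\le\Delta_i$. If $a_i\le\frac12$, the midpoint $\mu$ of $[\operatorname{logit}w_i,\operatorname{logit}v_i]$ is nonpositive. Since $\sigma'$ is even and decreases with $|x|$, the function $\sigma(\mu+x)+\sigma(\mu-x)$ is then nondecreasing for $x\ge0$. Hence $a_i\le(v_i+w_i)/2$, that is, $\theta/L_i\ge\Delta_i/2$. At most one problem has $a_i>\frac12$, so
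$$\theta f\le\Delta_{\max},\qquad\theta F\ge\tfrac12\Big(\sum_i\Delta_i-\Delta_{\max}\Big).\tag{9}$$

Relative entropy is jointly convex, so $\Delta(w)=v(w,\theta)-w$ is concave on $(0,1)$. It is also nonnegative. Let $w^*=\max_iw_i$, and note that $w^*\le\delta$. For $w\le w^*$, concavity and nonnegativity give
$$\Delta(w)\ge\frac w{w^*}\,\Delta(w^*),\qquad\Delta(w^*)\ge\frac{1-w^*}{1-w}\,\Delta(w)\ge(1-\delta)\,\Delta(w).$$
Thus $\sum_i\Delta_i\ge\Delta(w^*)/\delta\ge(1-\delta)\Delta_{\max}/\delta$. If $\delta\le\frac14$, then (9) yields $f/F\le2\delta/(1-2\delta)\le4\delta$. If $\delta>\frac14$, the bound $f/F\le4\delta$ is trivial.

Finally, apply Lemma 5 with $K=\lfloor(F/f)^{1/3}\rfloor\ge\frac12(F/f)^{1/3}$. The rate is at most $(1+3(f/F)^{1/3})F\le(1+5\delta^{1/3})\Lambda$. ∎

### 4.2 Cyclic and non-cyclic strategies

A strategy is *cyclic* if it serves the problems in a fixed circular order, with arbitrary job lengths. Let $\rho_{\rm cyc}$ be the infimum of the rates of cyclic strategies that meet the requirements. Let $L^\circ$ be the supremum of all $L$ for which (8) has a feasible solution with every $L_i$ equal to $L$. Theorem 3 shows that cyclic order loses nothing when the requirements are equal. With unequal requirements it can be costly.

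**Theorem 8.** *For one processor and every $q\in[1,\infty]$, we have $\rho_{\rm cyc}=n/L^\circ\le\frac n2\,\rho^*$. For $q=\infty$ and every $n\ge2$, the factor $n/2$ is best possible.*

*Proof.* A cyclic strategy of rate $\rho$ has $f_i=\rho/n$ for all $i$, so Lemma 4 gives $n/\rho\le L^\circ$. Conversely, given a feasible solution with common period $L$, divide each period into consecutive intervals of lengths $a_iL$. With the initial jobs arranged in the same circular order, this is a cyclic strategy of rate $n/L$. It meets the requirements by Lemma 2. Hence $\rho_{\rm cyc}=n/L^\circ$.

In an arbitrary strategy, consecutive jobs belong to different problems, so $f_i\le\rho/2$ for all $i$. Lemma 4 then gives $2/\rho\le L^\circ$, and therefore $\rho_{\rm cyc}\le\frac n2\rho^*$.

Sharpness is trivial for $n=2$, so let $n\ge3$ and $q=\infty$. Take $\beta_0=\beta_1=3$, and $\beta_i=M$ for $i\ge2$. In any feasible solution, one of $a_0,a_1$ is at most $\frac12$. A common period $L$ must therefore satisfy $3\ge R_\infty(\frac12,L)=1+e^{L/2}$. Hence $\rho_{\rm cyc}\ge n/(2\ln2)$, whatever the value of $M$.

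Now fix $L<2\ln2$ and an integer $J\ge1$. Let problems 0 and 1 alternate in logarithmic intervals of length $L/2$. Their shares are at least $1/(1+e^{L/2})>\frac13$. At the start of every $J$-th period, remove an interval of length $\eta<L/2$ and divide it equally among the other $n-2$ problems.

By (7), the shares of problems 0 and 1 fall by at most $\eta/(1-e^{-JL})$. For small $\eta$ they remain at least $\frac13$. The other problems have finite ratios by Lemma 2, so all requirements are met once $M$ is large. The rate is $\frac2L+\frac{n-2}{JL}$, which tends to $1/\ln2$ as $L\to2\ln2$ and $J\to\infty$. ∎

**Corollary 9.** *For one processor, $n=2$ and $q=\infty$,*
$$\rho^*=\frac{2}{\ln((\beta_0-1)(\beta_1-1))}.$$
*The factor 2 in Theorem 6 cannot be reduced, even in this case.*

*Proof.* Theorem 8 gives $\rho^*=2/L^\circ$. A common period $L$ is feasible exactly when $\psi_0(L)+\psi_1(L)\le L$, which simplifies to $e^L\le(\beta_0-1)(\beta_1-1)$.

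Take $\beta_0=2$ and $\beta_1=1+e^M$, so that $\rho^*=2/M$. Choose $L_0=M^2$, $L_1=M-2\ln M$ and $a_1=1-a_0=1/(2M^2)$. For large $M$,
$$\psi_0(L_0)\le L_0-\tfrac12=a_0L_0,\qquad\psi_1(L_1)\le e^{L_1-M}=M^{-2}\le a_1L_1 .$$
This solution is feasible, so $\Lambda\le(1+o(1))/M$. ∎

## 5 Conclusion

Under a common guarantee, we have determined the asymptotic trade-off between performance and preemptions exactly, for searching and scheduling, with and without randomization. The same comparison of densities gives nearly tight bounds for heterogeneous guarantees on one processor, where non-cyclic strategies become necessary.

Several questions remain. For three or more problems with arbitrary requirements we have not determined $\rho^*$ exactly. Is it always attained by a periodic strategy, and can it be computed efficiently? What is the true order of the error term in Theorem 7? Finally, Lemma 1 applies to heterogeneous guarantees on several processors, and it would be interesting to find a matching construction in that setting.
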